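# A SHORT PROOF OF THE $L_p$-NORM PERFORMANCE BOUNDS FOR APPROXIMATE VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Value Iteration (AVI) applies the Bellman operator of a Markov Decision Process repeatedly, with an error at each step. A theorem of Munos bounds the asymptotic loss of the resulting greedy policies in terms of a weighted $L_p$-norm of these errors and a concentration coefficient.

We derive this theorem, with its original hypotheses and constants, from one elementary Lipschitz estimate for compositions of Bellman operators and two telescoping sums. The proof uses no optimal policy, no matrix inversion, and no error recursion over state distributions.

Keeping track of signs in the same argument lowers the factor $2$ of the theorem to $2^{1-1/p}$. A two-state example shows that this factor is optimal for every $p$ and every discount factor.

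**Key words.** Markov Decision Processes, Dynamic programming, Function approximation, Error propagation, Reinforcement learning

**AMS subject classifications.** 49L20, 90C40, 93E20.

## 1. Introduction.

We study the **Approximate Value Iteration** (AVI) algorithm for a discounted *Markov Decision Process* (MDP). From an arbitrary $V_0$, it computes

$$V_{n+1}=\mathcal A\mathcal T V_n, \tag{1.1}$$

where $\mathcal T$ is the Bellman operator and $\mathcal A$ is an approximation step, typically a regression. The question is how much one loses by following a policy $\pi_n$ that is greedy for $V_n$.

If all the errors are at most $\varepsilon$ in supremum norm, a short contraction argument bounds the asymptotic loss by $2\gamma\varepsilon/(1-\gamma)^2$, where $\gamma$ is the discount factor [1, 12]. A regression, however, controls the error only in an $L_p$-norm weighted by a sampling distribution $\mu$, and $\mathcal T$ need not be a contraction in that norm. Munos [8, Theorem 5.2] showed that the bound survives, up to a coefficient comparing the future state distributions with $\mu$.

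Our aim is a simpler proof of his theorem. We treat a whole composition of Bellman operators as a single Lipschitz map, from the norm that measures the errors to the norm that measures the loss. The loss then telescopes into differences to which this one estimate applies, and it remains only to count them.

Earlier proofs follow two routes. The original one goes through componentwise matrix inequalities. It is reused or refined in [9, 4, 10, 3] and, recently, in [6]. The second route, the simplest we know and the closest to ours, is that of Chen and Jiang [2, Appendix C], who run an error recursion over all reachable distributions. They treat action-value functions, the expected loss, and $p=2$, with one concentration constant for all times. Subsection 3.2 compares the proofs and identifies the ingredients we borrow. The short telescoping argument of Xie and Jiang [14] answers a different question: it bounds the loss by the Bellman residual of one function, rather than by the errors of AVI.

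Section 2 proves the Lipschitz estimate, and Subsection 3.1 deduces the theorem. These two parts contain the entire proof. Section 4 determines the best constant, which to our knowledge is new. Section 5 covers continuous state spaces.

**Preliminaries.** The state space $X$ and the action space $A$ are finite. Action $a$ in state $x$ earns an expected reward $r(x,a)$ and leads to state $y$ with probability $P(x,a,y)$. We take $0<\gamma<1$, since for $\gamma=0$ every greedy policy is optimal.

A *policy* is a map $\pi:X\to A$. It has a reward vector $r^\pi(x):=r(x,\pi(x))$ and a stochastic matrix $P^\pi(x,y):=P(x,\pi(x),y)$. The *Bellman operators* on $\mathbb R^X$ are

$$\mathcal T^\pi V:=r^\pi+\gamma P^\pi V,\qquad \mathcal TV(x):=\max_{a\in A}\Big[r(x,a)+\gamma\sum_y P(x,a,y)V(y)\Big].$$

They are $\gamma$-contractions in the supremum norm $\|\cdot\|_\infty$. Their fixed points are, respectively, the value function $V^\pi$ and the optimal value function $V^*=\max_\pi V^\pi$. A policy $\pi$ is *greedy* for $V$ if $\mathcal T^\pi V=\mathcal TV$. The *approximation errors* of (1.1) are $\varepsilon_n:=\mathcal TV_n-V_{n+1}$.

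Inequalities, absolute values and powers of vectors are componentwise, and probability measures are row vectors. We fix $1\le p<\infty$ and write $\|u\|_{p,\mu}:=(\mu|u|^p)^{1/p}$.

## 2. A Lipschitz bound in $L_p$-norms.

Let $\mu$ and $\nu$ be probability measures on $X$. The errors will be weighted by $\mu$ and the loss by $\nu$.

### 2.1. The concentration coefficients.

We use the coefficients of [8].

**Definition 2.1.** *Let $C(\mu)$ be the least constant such that $P(x,a,\cdot)\le C(\mu)\,\mu$ for all $x$ and $a$. For $m\ge1$, let $c(m)$ be the least constant such that*

$$\nu P^{\sigma_1}\cdots P^{\sigma_m}\le c(m)\,\mu\quad\text{for all policies }\sigma_1,\dots,\sigma_m.$$

*Either coefficient is $+\infty$ if no such constant exists. Finally,*

$$C_2(\nu,\mu):=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).$$

We abbreviate $\ell_m:=\gamma^m c(m)^{1/p}$.

### 2.2. Products of Bellman operators.

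A *product of length $m$* is a composition of $m$ operators, each of which is $\mathcal T$ or some $\mathcal T^\pi$.

**Lemma 2.2.** *Let $\mathcal S$ be a product of length $m\ge1$, with $c(m)<\infty$. For all $U,V\in\mathbb R^X$,*

$$\|\mathcal SU-\mathcal SV\|_{p,\nu}\le \ell_m\,\|U-V\|_{p,\mu}.$$

*Proof of Lemma 2.2.* Let $\sigma(x)$ be an action maximizing $\sum_yP(x,a,y)|U-V|(y)$. Since $|\max f-\max g|\le\max|f-g|$, every Bellman operator $\mathcal B$ satisfies

$$|\mathcal BU-\mathcal BV|\le\gamma P^\sigma|U-V|.$$

Apply this to each factor of $\mathcal S$ in turn, starting from the outermost. We obtain $|\mathcal SU-\mathcal SV|\le\gamma^mQ|U-V|$, where $Q=P^{\sigma_1}\cdots P^{\sigma_m}$ for some policies $\sigma_1,\dots,\sigma_m$. As $Q$ is stochastic, Jensen's inequality gives

$$\nu\big(Q|U-V|\big)^p\le\nu Q|U-V|^p\le c(m)\,\mu|U-V|^p.\qquad\square$$

## 3. Performance bounds in $L_p$-norms.

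### 3.1. The bounds for AVI.

The following is Theorem 5.2 of [8].

**Theorem 3.1.** *Let $(V_n)$ be generated by (1.1), and let $\pi_n$ be any policy greedy for $V_n$. Let $\varepsilon>0$ and suppose that $\|\varepsilon_n\|_{p,\mu}\le\varepsilon$ for all $n\ge0$. Then*

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,[C(\mu)]^{1/p}\,\varepsilon, \tag{3.1}$$

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le\frac{2\gamma}{(1-\gamma)^2}\,[C_2(\nu,\mu)]^{1/p}\,\varepsilon. \tag{3.2}$$

The idea is that two products which agree at $V_n$ must nearly agree at $V^*$.

*Proof of Theorem 3.1.* For (3.2) we may assume $C_2(\nu,\mu)<\infty$. Fix $n$, and write $\pi:=\pi_n$ and $D:=\|V^*-V_0\|_{p,\mu}$.

Let $\mathcal S$ be any product of length $i\ge1$. Since $\mathcal T^nV^*=V^*$, we have the telescoping sum

$$\mathcal SV^*-\mathcal SV_n=\big[\mathcal S\mathcal T^nV^*-\mathcal S\mathcal T^nV_0\big]+\sum_{k=0}^{n-1}\big[\mathcal S\mathcal T^{n-1-k}(\mathcal TV_k)-\mathcal S\mathcal T^{n-1-k}V_{k+1}\big]. \tag{3.3}$$

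Lemma 2.2, applied to each bracket, yields

$$\|\mathcal SV^*-\mathcal SV_n\|_{p,\nu}\le\delta_i:=D\,\ell_{i+n}+\varepsilon\sum_{m\ge i}\ell_m.$$

The products $\mathcal R_i:=(\mathcal T^\pi)^{i-1}\mathcal T$ and $\mathcal S_i:=(\mathcal T^\pi)^i$ have length $i$, and they agree at $V_n$ because $\pi$ is greedy. Hence $\|\mathcal R_iV^*-\mathcal S_iV^*\|_{p,\nu}\le2\delta_i$. Since $(\mathcal T^\pi)^iV^*\to V^\pi$, these differences add up to the loss:

$$V^*-V^\pi=\sum_{i\ge1}\big[(\mathcal T^\pi)^{i-1}V^*-(\mathcal T^\pi)^iV^*\big]=\sum_{i\ge1}\big[\mathcal R_iV^*-\mathcal S_iV^*\big]. \tag{3.4}$$

Therefore

$$\|V^*-V^{\pi_n}\|_{p,\nu}\le2\sum_{i\ge1}\delta_i=2\Big(\varepsilon\sum_{m\ge1}m\,\ell_m+D\sum_{m>n}\ell_m\Big). \tag{3.5}$$

The weights $w_m:=(1-\gamma)^2m\gamma^{m-1}$ sum to $1$, so the concavity of $t\mapsto t^{1/p}$ gives

$$\sum_{m\ge1}m\,\ell_m=\frac{\gamma}{(1-\gamma)^2}\sum_{m\ge1}w_m\,c(m)^{1/p}\le\frac{\gamma}{(1-\gamma)^2}[C_2(\nu,\mu)]^{1/p}.$$

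In particular the last sum in (3.5) is the tail of a convergent series, and (3.2) follows.

For (3.1), assume $C(\mu)<\infty$. Each $\nu P^{\sigma_1}\cdots P^{\sigma_m}$ is an average of rows of $P^{\sigma_m}$, so $c(m)\le C(\mu)$ for every $\nu$. Taking for $\nu$ each Dirac mass in (3.5), we get

$$\|V^*-V^{\pi_n}\|_\infty\le2\,[C(\mu)]^{1/p}\Big(\frac{\gamma\,\varepsilon}{(1-\gamma)^2}+\frac{\gamma^{n+1}D}{1-\gamma}\Big), \tag{3.6}$$

and we let $n\to\infty$. $\square$

### 3.2. Comparison with the earlier proofs.

The proof in [8] derives separate upper and lower recursions for $V^*-V_n$, one along an optimal policy and one along the past greedy policies. It unrolls both and inserts them in a third inequality, obtained by inverting $I-\gamma P^{\pi_n}$. It then normalizes the result into a convex combination of stochastic matrices, in order to take $p$-th powers. The proof above needs only a single one-step inequality, and it uses the greediness of the last policy alone.

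The proof in [2] already avoids the two-sided recursion, but it has two stages with a different argument for each:

- The loss is reduced to distances between the last iterate and the optimum, under distributions built from the greedy policy and an optimal policy.
- These distances are bounded by a recursion whose distribution changes at each step. The recursion must therefore be established for all reachable distributions together.

Its conclusion does not contain (3.2), because it uses the analogue of $\sup_m c(m)$. For example, on the $N$-state chain walk of [8] with uniform $\nu=\mu$, this supremum is of order $N$, whereas $c(m)\le2m+1$ keeps $C_2(\nu,\mu)$ bounded in $N$. The argument can be adapted, but one must then also index the distributions by time and carry the $L_{p,\nu}$-norm through the first stage.

In our proof, the steps taken by the policy and the steps taken by the algorithm are factors of the same product. Lemma 2.2 thus serves for both stages. No estimate of $V^*-V_n$ itself is needed, and (3.5) is obtained using only the two norms $\|\cdot\|_{p,\mu}$ and $\|\cdot\|_{p,\nu}$.

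What we contribute is this arrangement. The ingredients have the following sources:

- The Jensen step of Lemma 2.2 is from [8], and domination by one auxiliary policy appears in [2].
- Products of transition matrices are tracked by their length alone in [10].
- Identity (3.3) is the usual way of transporting local errors in numerical analysis, known as *Lady Windermere's fan* [5].
- Identity (3.4) is an operator form of the performance difference lemma [7].
- Comparing $\mathcal T$ and $\mathcal T^\pi$ at a vector where they agree is the device of the $L_\infty$ proof [1, 12].

## 4. The best constant.

### 4.1. A one-sided bound.

The factor $2$ in (3.5) arises because each error is counted once for $\mathcal R_i$ and once for $\mathcal S_i$. These two occurrences have opposite signs, which allows an improvement.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the bounds (3.1) and (3.2) hold with $2^{1-1/p}\gamma$ in place of $2\gamma$. For each $p$ and $\gamma$, no smaller constant is valid in either bound.*

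For the proof we need a one-sided form of Lemma 2.2. Write $u^+:=\max(u,0)$.

**Lemma 4.2.** *Under the hypotheses of Lemma 2.2,*

$$\|(\mathcal SU-\mathcal SV)^+\|_{p,\nu}\le\ell_m\|(U-V)^+\|_{p,\mu}.$$

*Proof of Lemma 4.2.* We have $\mathcal BU-\mathcal BV\le\gamma P^\sigma(U-V)$, where $\sigma=\pi$ if $\mathcal B=\mathcal T^\pi$, and $\sigma$ is greedy for $U$ if $\mathcal B=\mathcal T$. Applying this to each factor gives $(\mathcal SU-\mathcal SV)^+\le\gamma^mQ(U-V)^+$ for some $Q=P^{\sigma_1}\cdots P^{\sigma_m}$. We conclude by Jensen's inequality, as in Lemma 2.2. $\square$

*Proof of Theorem 4.1.* By (3.4) and $\mathcal R_iV_n=\mathcal S_iV_n$,

$$0\le V^*-V^\pi=\sum_{i\ge1}\big[(\mathcal R_iV^*-\mathcal R_iV_n)-(\mathcal S_iV^*-\mathcal S_iV_n)\big].$$

Expand both parentheses by (3.3), and apply the continuous subadditive function $u\mapsto\|u^+\|_{p,\nu}$. By Lemma 4.2, the two terms with indices $(i,k)$ contribute at most

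$$\ell_{i+n-1-k}\big(\|\varepsilon_k^+\|_{p,\mu}+\|(-\varepsilon_k)^+\|_{p,\mu}\big)\le2^{1-1/p}\,\ell_{i+n-1-k}\,\|\varepsilon_k\|_{p,\mu}.$$

Here we used $a+b\le2^{1-1/p}(a^p+b^p)^{1/p}$ and the fact that $\varepsilon_k^+$ and $(-\varepsilon_k)^+$ have disjoint supports. In the same way, the two terms containing $V^*$ contribute at most $2^{1-1/p}\ell_{i+n}D$.

Thus (3.5) holds with $2^{1-1/p}$ in place of $2$, and both bounds follow from it as before. The example below attains them. $\square$

### 4.2. Illustration on a two-state MDP.

Scherrer and Lesner [11] proved the $L_\infty$ bound tight on an infinite chain, taken from [1], with actions *move* and *stay*. Xi and Xie [13] obtain a loss quadratic in the horizon from two functions, each fitted to the Bellman image of the other. Our example uses both mechanisms.

Let $X=\{1,2\}$ and $h:=\varepsilon/(1-\gamma)$. The action *move* leads to the other state, with reward $0$. The action *stay* keeps the current state, with reward $-2\gamma h$. Thus $V^*=0$. Let $\mu$ be uniform and let $\nu$ be the Dirac mass at state $1$. Transitions are deterministic, so $C(\mu)=c(m)=C_2(\nu,\mu)=2$.

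Consider $V_n:=(-1)^n(h,-h)$.

- At the state where $V_n=h$, both actions have backed-up value $-\gamma h$.
- At the state where $V_n=-h$, *move* has backed-up value $\gamma h$ and *stay* has $-3\gamma h$.

Hence $\mathcal TV_n=\gamma V_{n+1}$. The sequence is therefore generated by (1.1) when $\mathcal A$ returns the best $L_{p,\mu}$ fit in $\{V_0,-V_0\}$, and $\|\varepsilon_n\|_{p,\mu}=(1-\gamma)h=\varepsilon$.

The policy $\pi_n$ that stays where $V_n=h$ and moves from the other state is greedy. Its loss at the state where it stays is

$$\frac{2\gamma h}{1-\gamma}=\frac{2^{1-1/p}\,\gamma}{(1-\gamma)^2}\;2^{1/p}\,\varepsilon.$$

This state is state $1$ for every even $n$, so both bounds of Theorem 4.1 are equalities.

## 5. The continuous case.

Let $X$ be a measurable space, with $A$ still finite and $P$ a transition kernel. Assume that the rewards and each $V_n$ are bounded and measurable, and restrict attention to measurable policies. Definition 2.1 is now read as a set of inequalities between measures.

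The proofs of Theorems 3.1 and 4.1 apply unchanged. The auxiliary policies of Lemmas 2.2 and 4.2 are measurable if ties are broken according to a fixed order on $A$. The series (3.4) converges uniformly. Finally, (3.6) is obtained for each finite $n$, so the supremum over states is never exchanged with a limit.

## 6. Conclusion.

The $L_p$ performance bounds for AVI follow from one fact: a product of $m$ Bellman operators is $\gamma^mc(m)^{1/p}$-Lipschitz from $L_{p,\mu}$ to $L_{p,\nu}$. In the telescoped loss, at most $2m$ error terms pass through a product of length $m$, which explains the weights in $C_2(\nu,\mu)$. Pairing these terms by sign gives the optimal factor $2^{1-1/p}$.
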